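# BOUNDS ON THE ORACLE COMPLEXITY OF UNIFORMLY MONOTONE COMPLEMENTARITY PROBLEMS IN BANACH SPACE

Claude

*Autonomous unpublished manuscript*

ABSTRACT. Consider complementarity problems over closed convex cones in Banach spaces whose operator is uniformly monotone of power $q$ and bounded by $\kappa$ on the unit ball, and whose solution lies in that ball. We estimate how many values of the operator a deterministic method needs to reach accuracy $1/\kappa$, in the worst case over all spaces and cones and for large $\kappa$. For strongly monotone operators ($q=2$) this number lies between the exponentials of two positive powers of $\kappa$. For $2<q<3$ it is finite, but at least a tower of twos of height $c\sqrt{\log\kappa}$. For gradient operators it is polynomial.

## 1. Introduction and statement of the main result

Let $B$ be a real Banach space, and write $\langle x,u\rangle$ for the pairing of $x\in B$ with $u\in B^*$. Let $C\subset B$ be a closed convex cone and $C^*=\{u:\langle x,u\rangle\le0\text{ on }C\}$ its polar. The complementarity problem for $T:C\to B^*$ asks for a point $x_0$ with

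$$x_0\in C,\qquad -Tx_0\in C^*,\qquad \langle x_0,Tx_0\rangle=0. \tag{1}$$

Bazaraa, Goode and Nashed [3], extending Karamardian [9], proved that (1) has exactly one solution if $B$ is reflexive and $T$ is bounded, hemicontinuous (weak\* continuous on segments) and $\alpha$-monotone. The last condition reads $\langle x-y,Tx-Ty\rangle\ge\|x-y\|\alpha(\|x-y\|)$, where $\alpha$ increases strictly from $0$ to $\infty$. They pointed to the computation of $x_0$ but did not pursue it. We ask what their hypotheses alone imply about its cost.

We take $\alpha(r)=r^{q-1}$ with $q\ge2$, put $K=\{x\in C:\|x\|\le1\}$, and scale the problem so that $x_0\in K$ and

$$\langle x-y,Tx-Ty\rangle\ge\|x-y\|^q\ \text{ on }C,\qquad \|Tx\|\le\kappa\ \text{ on }K. \tag{2}$$

A *method* knows $B,C,q,\kappa$. It evaluates $T$ at points of $C$ chosen adaptively and deterministically, and then returns a point. Only evaluations are counted. Let $\mathcal N_q(\kappa)$ be the least $t$ with the following property: for every $B$, reflexive or not, and every $C$, some method returns a point within $1/\kappa$ of $x_0$ after at most $t$ evaluations, for all bounded hemicontinuous $T$ that satisfy (2) and have a solution $x_0\in K$. Put $\operatorname{tw}(0)=1$ and $\operatorname{tw}(k+1)=2^{\operatorname{tw}(k)}$, and let $\log^*N$ be the least $k$ with $\operatorname{tw}(k)\ge N$.

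THEOREM. *Let $2\le q<3$. There is $c=c(q)>0$ such that, for all sufficiently large $\kappa$,*

(a) $\exp(\kappa^c)\le\mathcal N_q(\kappa)\le2^{33\kappa^7}$ *if $q=2$;*

(b) $\operatorname{tw}(\lfloor c\sqrt{\log\kappa}\rfloor)\le\mathcal N_q(\kappa)<\infty$ *if $2<q<3$.*

*The lower bounds hold already for accuracy $1/5$ and for continuous operators on the nonnegative orthant of a finite dimensional normed space.*

The usual estimates involve more than the constants in (2). Those for cutting plane methods contain the dimension. Those for mirror descent and its variants contain the size of a uniformly convex function on $K$ [11], [13], [16]. If $T$ is a gradient, its potential is such a function, and the cost is polynomial in $\kappa$ in every Banach space (Remark 3). The Theorem shows that without a potential the cost is still bounded independently of the space, but is no longer polynomial. I know of no earlier finite upper bound or superpolynomial lower bound for $\mathcal N_q$.

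For the upper bounds we show that (2) limits the length of martingales in $K$. For the lower bounds we construct operators satisfying (2) on sets that carry no uniformly convex function of comparable size. The sources of the techniques are given in Remark 1.

## 2. Proof of the Theorem

An *$\eta$-tree of depth $n$* is a family $(x_\sigma)$, indexed by the binary words of length at most $n$, with $x_\sigma=(x_{\sigma0}+x_{\sigma1})/2$ and $\|x_{\sigma0}-x_{\sigma1}\|\ge\eta$. A uniformly random branch defines a martingale $M_0,\dots,M_n$. Conditioning on the first $s$ steps gives, for real $u_i$,

$$\mathbb E\Big\|\sum_{i=1}^nu_iM_i\Big\|\ge\frac\eta2\Big|\sum_{i\ge s}u_i\Big|\qquad(1\le s\le n). \tag{3}$$

LEMMA 1. *If every $(\varepsilon^q/\kappa)$-tree in $K$ has depth at most $h$, then $h+1$ evaluations suffice for accuracy $\varepsilon$.*

PROOF. Start with $A=K$. Evaluate $T$ at the root $x$ of a deepest such tree in $A$, and replace $A$ by $A'=\{y\in A:\langle x-y,Tx\rangle>\varepsilon^q\}$. Each $y\in A'$ is at distance at least $\varepsilon^q/\kappa$ from $x$. If $y$ were the root of an equally deep tree in $A'$, then $(x+y)/2$ would be the root of a deeper tree in $A$. Hence the set is empty after at most $h+1$ evaluations, say at the points $x_i$.

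Now $\min_i\langle x_i-y,Tx_i\rangle\le\varepsilon^q$ for every $y\in K$. By finite dimensional separation there are convex weights $\lambda_i$ with $\sum\lambda_i\langle x_i-y,Tx_i\rangle\le\varepsilon^q$ for every $y\in K$. By (1) and (2), $\langle x_i-x_0,Tx_i\rangle\ge\|x_i-x_0\|^q$. Thus $\|\sum\lambda_ix_i-x_0\|\le\varepsilon$. ∎

LEMMA 2. *If some $T$ satisfies (2) with $q=2$, and $K$ contains an $\eta$-tree of depth $2^k$, then $k\le32\kappa/\eta^2$.*

PROOF. Let $A$ be the average of $M_{s+1},\dots,M_{s+2^j}$, and let $0<m\le1$. Let $Z$ take values in $(1-m)K$ and be determined by the first $s$ steps. We claim that

$$\mathbb E\langle M_{s+2^j}-A,\ T(Z+mA)\rangle\ge mj\eta^2/16 .$$

The lemma is the case $j=k$, $m=1$, $Z=0$, since the left side is at most $2\kappa$.

The claim is trivial for $j=0$. For $j\ge1$ put $d=(j-1)\eta^2/16$. Let $A_1,A_2$ be the averages of the two halves of the block, and let $M',M''$ be their last terms. Put $Y_1=Z+mA_1$ and $Y=Z+mA$. The martingale property and the induction hypothesis give

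$$\mathbb E\langle A_2-A_1,TY_1\rangle=\mathbb E\langle M'-A_1,TY_1\rangle\ge md .$$

Since $Y-Y_1=\frac m2(A_2-A_1)$, it follows from (2) and (3) that

$$\mathbb E\langle A_2-A_1,TY\rangle\ge md+m\eta^2/8 .$$

The hypothesis for the second half, with $Z+\frac m2A_1$ and $m/2$ in place of $Z$ and $m$, gives $\mathbb E\langle M''-A_2,TY\rangle\ge md/2$. Finally, $M''-A=(M''-A_2)+\frac12(A_2-A_1)$. ∎

LEMMA 3. *If some $T$ satisfies (2) with $q<3$, then the depth of $\eta$-trees in $K$ has a bound depending only on $q,\kappa,\eta$.*

PROOF. Suppose not. Given a tree of depth $n$, define, for probability vectors $b,b'$ on $\{1,\dots,n\}$,

$$(Sb)_i=\mathbb E\Big\langle M_i,T\Big(\sum_j b_jM_j\Big)\Big\rangle,\qquad D(b,b')=\langle b-b',Sb-Sb'\rangle .$$

Then $|(Sb)_i|\le\kappa$ and $D(b,b')^{1/q}\ge\mathbb E\|\sum(b_i-b_i')M_i\|$. Consequently, for all $s$ and $b''$,

$$D(b,b')^{1/q}\ge\frac\eta2\Big|\sum_{i\ge s}(b_i-b'_i)\Big|,\qquad D(b,b')^{1/q}\ge\kappa^{-1}|\langle b-b',Sb''\rangle| . \tag{4}$$

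These properties survive restriction to a subset of the indices and passage to pointwise limits.

Fix $k$, and let $b_J$ be the uniform distribution on a set $J$ of $k$ indices. By Ramsey's theorem and compactness we obtain such an $S$ on $\{1,\dots,2k\}$, and numbers $c_1,\dots,c_k,f_0,\dots,f_k$, with the following property. If $x$ is the $i$th element of $J$, then $(Sb_J)_x=c_i$. If $x\notin J$ exceeds exactly $i$ elements of $J$, then $(Sb_J)_x=f_i$. Put $d_i=2c_i-f_{i-1}-f_i$.

Compare two sets that share their first $l$ and last $k-l-m$ elements, the remaining $m$ elements of one preceding those of the other. By (4),

$$\sum_{i=l+1}^{l+m}(2c_i-f_l-f_{l+m})=\sum_{i=l+1}^{l+m}d_i+\sum_{j=0}^m\rho_jf_{l+j}\ \ge\ k\Big(\frac{\eta m}{2k}\Big)^q ,$$

where $\rho_0=\rho_m=1-m$ and $\rho_j=2$ otherwise. The case $m=1$ shows that $d_i\ge0$.

Let $m=\varepsilon k\le k/2$. Take a smooth $w$ with values in $[0,1]$, supported in $(0,1/2)$ and equal to $1$ on $[1/8,3/8]$. Multiply by $w(l/k)$ and sum over $l$. Since $\sum\rho_j=\sum j\rho_j=0$ and $\sum|\rho_j|\le4m$, Taylor's formula shows that each $f_i$ receives a coefficient $O(m^3/k^2)$. Hence, for $k\ge8$,

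$$\frac\varepsilon k\sum_id_i\ge\frac18(\eta\varepsilon/2)^q-O(\kappa\varepsilon^3).$$

As $q<3$, a fixed small rational $\varepsilon$ makes the right side positive. Since $d_i\le4\kappa$, there is $\sigma>0$, independent of $k$, such that the number of $i$ with $d_i\ge\sigma$ tends to infinity with $k$. Given $R$, choose $2^R$ such indices and label them by the cube $\{-1,1\}^R$.

For $u$ supported on these indices put $Au=\sum u_ie_{2i-1}$ and $A'u=\sum u_ie_{2i}$. Let $J$ contain $2i-1$ when $u_i>0$ and $2i$ otherwise, and let $J'$ be its complement. Then $\langle Au-A'u,Sb_J-Sb_{J'}\rangle=\sum|u_i|d_i$. So (4) gives, for probability vectors $\mu,\mu'$ on the cube,

$$D(A\mu,A\mu')+D(A'\mu,A'\mu')\ge\big(\sigma\|\mu-\mu'\|_1/4\kappa\big)^q. \tag{5}$$

Let $\mu_x$ be the final distribution of simple random walk on the cube, started at $x$ and stopped before each step with probability $1/R$. The $i$th coordinate has mean $x_i/(3-2/R)$ under $\mu_x$, so $\|\mu_x-\mu_y\|_1\ge2/3$ for neighbors $x,y$. If $\bar\mu_x$ is the average of $\mu_y$ over the neighbors of $x$, then $\mu_x-\bar\mu_x=(e_x-\bar\mu_x)/R$. The average of $D(A\mu_x,A\mu_y)$ over all edges is twice the average of $\langle A(\mu_x-\bar\mu_x),SA\mu_x\rangle$ over all vertices, and is therefore at most $4\kappa/R$. The same holds for $A'$. For large $R$ this contradicts (5). ∎

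We turn to the lower bounds. For $u\in\mathbb R^N$ put $u(I)=\sum_{j\in I}u_j$ and $\|u\|=\max|u(I)|$, the maximum being over the intervals $I\subset[N]=\{1,\dots,N\}$. For $a\ge0$ put $|a|=a([N])$, and call $a(I)$ the *mass* of $I$. Halve $[N]$ repeatedly, as evenly as possible. The resulting intervals are the *nodes*, the singletons are the *leaves*, and all depths are at most $n=\lceil\log_2N\rceil$. The symbol $\partial$ denotes differentiation with respect to $a$ in a fixed but arbitrary direction $u$.

Given $a\ge0$ and $m>0$, consider the nodes with $0.9m<a(v)<1.6m$. None of them contains two disjoint ones. They therefore fall into *chains of scale $m$*. Each chain consists of consecutive nested nodes, and the largest nodes of different chains are disjoint. The next lemma selects a few nodes from each chain in a smooth way.

LEMMA 4. *Let $\lambda=c_0^{1+\log^*N}$, where $c_0$ is a suitable absolute constant. There are smooth functions $\theta_v:\mathbb R^N\to[0,\infty)$, vanishing unless $0.9<a(v)<1.6$, with the following properties for $a\ge0$.*

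(i) *For each chain $\Gamma$ of scale $1$, $\ \sum_\Gamma\theta_v\le\lambda$ and $(\sum_\Gamma|\partial\theta_v|)^2\le\lambda\sum_\Gamma\theta_v\,u(v)^2$.*

(ii) *Each node $z$ with $1\le a(z)\le1.2$ is contained in a node $v$ with $\theta_v\ge1$ and $a(v)\le1.5$. If $z$ is a leaf, one may take $v=z$.*

PROOF. Take smooth $\chi,\psi:\mathbb R\to[0,1]$. Let $\chi$ vanish outside $(0.9,1.6)$ and equal $1$ on $[1,1.5]$. Let $\psi$ be nondecreasing, with $\psi(1.2)=0$ and $\psi(1.5)=1$. For $N\le5$ take $\theta_v=\chi(a(v))^2$. For $N>5$ we have $n+2<N$. It suffices to show that functions $\theta'$ for $n+2$ coordinates, with constant $\lambda'\ge1$, yield functions for $N$ coordinates with constant $O(\lambda')$.

For a node $v$ and $0\le d\le n$, let $G_d$ be the sum of $\psi(a(z))$ over the nodes $z$ of depth $d$ that contain $v$ or are contained in it. Put $G_{-1}=1$, $G_{n+1}=0$ and $b^v=(G_{d-1}-G_d)_{d=0}^{n+1}$. Define

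$$\vartheta_d(b)=\sum_{k=0}^8\ \sum_{v'}\theta'_{v'}(1.2^kb),\qquad \theta_v=\chi(a(v))^2\big(\vartheta_{\operatorname{depth}v}(b^v)+1_{\{v\text{ is a leaf}\}}\big),$$

where the inner sum is over the nodes $v'=[i,j]$ of $\{0,\dots,n+1\}$ with $d\in\{i-1,j\}$.

Let $v$ belong to a chain $\Gamma$. Near $a$ we have $G_d=1$ at depths above $\Gamma$, $G_d=0$ at depths below it, and $G_d=\psi(a(v_d))$ if $\Gamma$ has a node $v_d$ of depth $d$. Thus $b=b^v$ is a probability vector, and it and its derivative are the same for all $v\in\Gamma$. Also $|\partial G_d|=O(\chi(a(v_d))|u(v_d)|)$. The vectors $1.2^kb$ have boundedly many chains, so $\sum_d\vartheta_d=O(\lambda')$. Since $b([i,j])=G_{i-1}-G_j$,

$$\Big(\sum_d|\partial\vartheta_d|\Big)^2\le O(\lambda')\sum_d\vartheta_d(\partial G_d)^2\le O(\lambda')\sum_\Gamma\theta_v\,u(v)^2 .$$

The terms in which $\partial$ falls on $\chi^2$ obey the same bound by the Cauchy–Schwarz inequality. This proves (i).

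For (ii), the statement about leaves is clear. Let $\Gamma$ be the chain containing $z$. In the smaller tree, descend through the heavier children for $b$. We reach either a leaf $\{d\}$ of mass greater than $1/2$ or a node of mass in $(1/4,1/2]$. In the first case the induction hypothesis gives $\vartheta_d\ge1$. In the second it gives a node $[i,j]$ of mass in $(1/4,3/4]$ with $\vartheta_{i-1},\vartheta_j\ge1$, and then $0<G_d<1$ for $d=i-1$ or $d=j$.

In both cases some $d$ has $\vartheta_d\ge1$, $G_{d-1}>0$ and $G_d<1$. Since $G$ vanishes at the depth of $z$, the node $z$ lies in a node $v$ of depth $d$. Then $1\le a(v)<1.5$, and so $\theta_v\ge1$. ∎

Now let $q=2+\delta$ with $0<\delta<1$, and put $\beta=1+\delta$. We write $X\lesssim Y$ if $X$ is at most $Y$ times a fixed power of $1/(\delta(1-\delta))$. For an operator $T$ put $Q_T=\partial\langle u,Ta\rangle$.

Let $a>0$. If $z$ has left child $z'$, put

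$$\tau_z=a(z')/a(z),\qquad \xi_z=u(z')-\tau_zu(z),\qquad s_z=\tau_z(1-\tau_z).$$

For a leaf put $\xi_z=0$ and $s_z=1$. Let $E_z=s_za(z)^\delta(u(z)^2+\xi_z^2)$. For each node $v$ define an operator $R_v$ by

$$\langle u,R_va\rangle=a(v)^\beta u(v)+\sum_{z\subset v,\ z\text{ not a leaf}}a(z)^\beta\big[\delta s_zu(z)+(2\tau_z-1)\xi_z\big].$$

It extends continuously to $a\ge0$.

LEMMA 5. *We have*

$$Q_{R_v}\ge a(v)^\delta u(v)^2+\delta\sum_{z\subset v,\ z\text{ not a leaf}}E_z ,$$

$$|\langle u,R_va\rangle|\lesssim a(v)^\beta\|u\|,\qquad \langle u,R_va\rangle^2\lesssim a(v)^{q-1/2}\sum_{z\subset v}a(z)^{1/2}E_z .$$

PROOF. We have $\partial\tau_z=\xi_z/a(z)$ and $\partial\xi_z=-u(z)\xi_z/a(z)$. When the term of $z$ is differentiated, the mixed products cancel, leaving $a(z)^\delta[\delta\beta s_zu(z)^2+2\xi_z^2]$. This gives the first inequality.

Next write $a(v)^\beta u(v)$ as a telescoping sum down to the leaves. A leaf $j$ then contributes $a_j^\beta u_j$. Any other node $z\subset v$ contributes $a(z)^\beta$ times

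$$\big[\delta s_z+1-\tau_z^q-(1-\tau_z)^q\big]u(z)+\big[2\tau_z-1-\tau_z^\beta+(1-\tau_z)^\beta\big]\xi_z .$$

Both brackets are Lipschitz in $\tau_z$ and vanish at $0$ and $1$. Hence

$$|\langle u,R_va\rangle|\lesssim\sum_{z\subset v}s_za(z)^\beta(|u(z)|+|\xi_z|). \tag{6}$$

For $\gamma\ge\beta$ we have $1-\tau^\gamma-(1-\tau)^\gamma\ge\tau(1-\tau^\delta)\ge\delta\tau(1-\tau)$. Telescoping gives $\sum_{z\subset v}s_za(z)^\gamma\le a(v)^\gamma/\delta$. Applied to (6) with $\gamma=\beta$, this proves the second inequality. With $\gamma=q-1/2$ and the Cauchy–Schwarz inequality, it proves the third. ∎

For $a>0$, let $U$ be the piecewise linear function on $[0,|a|]$ with $U(0)=0$ and $U(a_1+\dots+a_j)=u_1+\dots+u_j$. Call $T:\mathbb R_+^N\to\mathbb R^N$ *$\nu$-admissible* if it is continuous, is $C^1$ for $a>0$, and satisfies there

$$|\langle u,Ta\rangle|\le\nu|a|^\beta\|u\|,\qquad \langle u,Ta\rangle^2\le\nu|a|^qQ_T, \tag{7}$$

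$$\int_IU^2\le|I|^{1-\delta}Q_T\quad\text{for every interval }I\subset[0,|a|]. \tag{8}$$

For example, let $P(a)=\sum_va(v)^2$, so that $|a|^2\le P\le(n+1)|a|^2$. The second derivative of $P^{q/2}$ is at least $qP^{\delta/2}\sum u(v)^2$, and $U^2\le(n+1)\sum u(v)^2$. It follows that

$$(n+1)\operatorname{grad}P^{q/2}\ \text{ is }\ 3(n+1)^3\text{-admissible}. \tag{9}$$

The main step passes from $n+1$ coordinates to $N$ coordinates.

LEMMA 6. *Let $\nu\ge1$. If $\nu$-admissible operators exist in all dimensions up to $n+1$, then a $\nu'$-admissible operator exists in dimension $N$, with $\nu'\lesssim\lambda^3\nu$.*

PROOF. The operator will be a combination of three operators $T_0,T_1,T_2$. Each of the first two compensates for the negative terms produced by the next.

Let $m$ run through the integer powers of $1.2$, and let $\Gamma$ run through the chains of all these scales. There are at most $|a|/0.9m$ chains of scale $m$, so

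$$\sum_\Gamma m^\gamma\lesssim|a|^\gamma\qquad(\gamma=\beta,\ q). \tag{10}$$

Put $\omega_v=\sum_m\theta_v(a/m)$; at most four terms are nonzero. Put

$$E=\sum_zE_z,\qquad F=\sum_v\omega_va(v)^\delta u(v)^2 .$$

For a chain $\Gamma$ of scale $m$, let $F_\Gamma=m^\delta\sum_\Gamma\theta_v(a/m)u(v)^2$. Let $E_\Gamma$ be the sum of $(a(z)/m)^{1/2}E_z$ over the nodes $z$ contained in the largest node of $\Gamma$. Then $\sum F_\Gamma\lesssim F$, and a geometric series gives $\sum E_\Gamma\lesssim E$. Lemmas 4 and 5 give

$$\Big(\sum_{v\in\Gamma}\big|\partial[\theta_v(a/m)]\big|\Big)^2\le\lambda m^{-q}F_\Gamma,\qquad \langle u,R_va\rangle^2\lesssim m^qE_\Gamma\quad(v\in\Gamma). \tag{11}$$

*The operators $T_0$ and $T_1$.* Let $T_0a=R_{[N]}a+(a_j^\beta)_j$. It obeys (6) with $v=[N]$, so

$$Q_{T_0}\ge\delta E,\qquad|\langle u,T_0a\rangle|\lesssim|a|^\beta\|u\|,\qquad\langle u,T_0a\rangle^2\lesssim|a|^qE .$$

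Let $T_1=\sum_v\omega_vR_v$. By (11), the terms of $Q_{T_1}$ in which $\partial$ falls on $\omega_v$ have total size $\lesssim(\lambda FE)^{1/2}$. The other terms sum to at least $F$. Using also (10), we obtain

$$F/2-Q_{T_1}\lesssim\lambda E,\qquad|\langle u,T_1a\rangle|\lesssim\lambda|a|^\beta\|u\|,\qquad\langle u,T_1a\rangle^2\lesssim\lambda^2|a|^qE .$$

*The operator $T_2$.* A *window* is a pair $W=(z,v)$ of nodes with $v\subsetneq z$. Its *pieces* are $v$ and the nodes that branch off the path from $z$ to $v$. They partition $z$ into at most $n+1$ intervals. Let $\Pi_Wu$ list the sums of $u$ over the pieces from left to right, so that $\|\Pi_Wu\|\le\|u\|$. Let $S_W$ be a $\nu$-admissible operator in the corresponding dimension, and put $Q_W=\partial\langle\Pi_Wu,S_W\Pi_Wa\rangle$.

Take a smooth nondecreasing $\zeta:\mathbb R\to[0,1]$ with $\zeta(1/2)=0$ and $\zeta(1)=1$. Define

$$p_W=\zeta(\omega_z)\,\zeta(\omega_v)\,\zeta\big(4a(v)/a(z)\big),\qquad T_2a=\sum_Wp_W^2\,\Pi_W^*S_W\Pi_Wa,\qquad H=\sum_Wp_W^2Q_W .$$

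Call a node *marked* if $\omega_v\ge1/2$. Call $W$ *active* if $z,v$ are marked and $a(v)\ge a(z)/8$. Both $p_W$ and $\partial p_W$ vanish unless $W$ is active.

A marked node has $\theta_v(a/m)\ge1/8$ for some $m$, and a chain of scale $m$ has at most $8\lambda$ such nodes. The nodes nested with a given node, and of mass within a factor $8$ of its mass, meet only boundedly many chains. Hence each node belongs to $O(\lambda)$ active windows. By (10), the sum of $a(z)^\gamma$ over the active windows is $\lesssim\lambda^2|a|^\gamma$ for $\gamma=\beta,q$. By (11),

$$\sum_Wa(z)^q(\partial p_W)^2\lesssim\lambda\sum_{v\text{ marked}}\big[a(v)^q(\partial\omega_v)^2+a(v)^\delta u(v)^2\big]\lesssim\lambda^2F .$$

The second inequality in (7) gives

$$\big|2p_W\,\partial p_W\,\langle\Pi_Wu,S_W\Pi_Wa\rangle\big|\le\tfrac12p_W^2Q_W+2\nu a(z)^q(\partial p_W)^2 .$$

Therefore

$$H/2-Q_{T_2}\lesssim\nu\lambda^2F,\qquad|\langle u,T_2a\rangle|\lesssim\nu\lambda^2|a|^\beta\|u\|,\qquad\langle u,T_2a\rangle^2\lesssim\nu\lambda^2|a|^qH .$$

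*The combination.* We can now choose $\Lambda_1\lesssim\nu\lambda^2$, and then $\Lambda_0\lesssim\nu\lambda^3$, so that $T=\Lambda_0T_0+\Lambda_1T_1+2T_2$ satisfies

$$Q_T\ge H+F+\nu\lambda^3E .$$

Then (7) holds with a constant $\lesssim\nu\lambda^3$. The operator is $C^1$ for $a>0$. It is continuous for $a\ge0$, because each weight is bounded and can be discontinuous only where the operator it multiplies tends to zero. It remains to prove that

$$\int_IU^2\lesssim|I|^{1-\delta}(H+F), \tag{12}$$

for then a multiple of $T$ has all the required properties.

*Proof of (12).* Call a node *full* if $\omega_v\ge1$. By Lemma 4(ii), leaves are full, and each node $z$ lies in a full node of mass at most $1.5a(z)$. In particular $[N]$ is full, and so is every node with at most half the mass of its parent.

Let $z$ be full and not a leaf, and descend from it through heavier children. If we reach a leaf of mass greater than $a(z)/2$, call it $v$. Otherwise we reach a node of mass in $(a(z)/4,a(z)/2]$, and we let $v$ be a full node containing it with $a(v)\le\frac34a(z)$. In both cases $p_{(z,v)}=1$. Every piece of this window is full, and either is a leaf or has mass at most $\frac34a(z)$. Start with $z=[N]$ and repeat in every piece that is not a leaf. This gives a family $\mathcal W$ of windows. With $h_W=Q_W+a(z)^\delta u(z)^2$ we have $\sum_{\mathcal W}h_W\le H+F$.

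Identify each node $z$ with the corresponding subinterval of $[0,|a|]$, of length $a(z)$. For $W=(z,v)\in\mathcal W$, let $V_W$ be zero off $z$. On $z$, let it be the linear interpolant of $U$ at the endpoints of the pieces, minus the linear interpolant at the endpoints of $z$. Then

$$U(s)=s\,u([N])/|a|+\sum_{\mathcal W}V_W(s).$$

The first term satisfies (12) because $[N]$ is full. For the others we use (8) for $S_W$, and the fact that the square of an affine function on an interval is at most four times its mean square. These give

$$\int_IV_W^2\le2|I\cap z|^{1-\delta}h_W,\qquad V_W^2\le8\,a(y)^{-\delta}h_W\ \text{ on each piece }y. \tag{13}$$

Put $r=|I|$. For $s$ in a piece $y$ of $W$, define

$$g_W(s)=\begin{cases}(a(y)/r)^\delta&\text{if }a(y)>r,\\ (r/a(z))^{1-\delta}&\text{if }a(z)<r,\\ 1&\text{otherwise.}\end{cases}$$

By (13), $\int_Ig_WV_W^2\lesssim r^{1-\delta}h_W$. The masses of the successive pieces containing $s$ decrease by a factor $3/4$ or less, except possibly at the last step. So the sum of $1/g_W(s)$ over the windows containing $s$ is $\lesssim1$ for almost every $s$. The Cauchy–Schwarz inequality gives $(\sum V_W)^2\lesssim\sum g_WV_W^2$, and (12) follows. ∎

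LEMMA 7. *In each of the following cases there is a continuous $T$ on $\mathbb R^N_+$ such that $\langle a-b,Ta-Tb\rangle\ge\|a-b\|^q$ and the dual norm of $Ta$ is at most $\nu|a|^{q-1}$:*

(a) *$q=2$, $N=2^n$ with $n\ge4$, the norm is replaced by $\max(\|u\|,\|u\|_1/n)$, and $\nu=(\log_2n)^{O(1)}$;*

(b) *$2<q<3$, $N$ is arbitrary, and $\log\nu=O((1+\log^*N)^2)$, with a constant depending on $q$.*

PROOF. We begin with (b). Start from (9) in bounded dimension and apply Lemma 6 at most $\log^*N+O(1)$ times. This gives an admissible $T$ with a constant of the stated size.

Let $a,b>0$ and $u=b-a$. At $a+tu$ with $1/4\le t\le3/4$, the function $U$ is $4$-Lipschitz, vanishes at $0$, and has $\eta=\max|U|\ge\|u\|/2$. Thus $|U|\ge\eta/2$ on an interval of length $\eta/8$, and (8) gives $Q_T\ge\eta^q/32$. Integration in $t$ yields $\langle u,Tb-Ta\rangle\ge\|u\|^q/512$. By continuity, $512\,T$ has the required properties on the closed orthant.

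For (a), take $\delta=1/\log_2n$. By (9) and one application of Lemma 6, there is a $\nu_0$-admissible $S$ for this $\delta$, with $\nu_0=(\log_2n)^{O(1)}$. Put $p=1+1/n$ and

$$T'a=|a|^{-\delta}Sa+\nu_0|a|(1,\dots,1),\qquad T''a=\frac1{2n}\operatorname{grad}\|a\|_p^2 .$$

By (7), the term of $Q_{T'}$ in which $\partial$ falls on $|a|^{-\delta}$ has size at most $|u([N])|(\nu_0|a|^{-\delta}Q_S)^{1/2}$. Hence $Q_{T'}\ge\frac12|a|^{-\delta}Q_S$. By (8), the mean of $U^2$ over any interval of length $n^{-4}|a|$ is at most $32Q_{T'}$.

Since $\|a\|_p\ge|a|/2$, we also have $Q_{T''}\ge\frac12n^{-2}|a|^{2-p}\sum a_j^{p-2}u_j^2$. Suppose that $I$ has length $r|a|$ and covers the fraction $\phi_j$ of the $j$th leaf. Hölder's inequality gives $\sum\phi_j^2a_j^{2-p}\le\sum(\phi_ja_j)^{2-p}\le2(r|a|)^{2-p}$. Therefore

$$\Big(\int_I|U'|\Big)^2=\Big(\sum\phi_j|u_j|\Big)^2\le4n^2r^{1-1/n}Q_{T''}.$$

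With $r=n^{-4}$, this and the bound on the means show that $\|u\|^2=O(Q_{T'}+Q_{T''})$. With $r=1$ it shows that $(\|u\|_1/n)^2\le4Q_{T''}$. Finally,

$$|\langle u,T'a+T''a\rangle|\le|a|\big(2\nu_0\|u\|+\|u\|_1/n\big).$$

So an absolute multiple of $T'+T''$ is the required operator. ∎

LEMMA 8. *Let $q\ge2$, $t\ge14$ and $N=2^{t^2}$. Suppose that, for one of the two norms above, $T$ has the properties in Lemma 7 with some $\nu\ge1$. If $\kappa\ge4000\nu$, then $t-1$ evaluations do not suffice for accuracy $1/5$ on $C=\mathbb R^N_+$.*

PROOF. Let $[N]=I_0\supset I_1\supset\dots\supset I_t$, where $I_d$ is one of the $2^t$ equal subintervals of $I_{d-1}$. Put $\gamma=2^{-t}$, let $Y_1,\dots,Y_t$ be independent and uniform on $[0,\gamma/2]$, and define

$$g(a)=a([N])^2+\mathbb E\max_{1\le d\le t}\big\{Y_d-a(I_d)-d\gamma\,(1+a([N]))\big\}.$$

This function is convex. It is $C^1$ because the maximum is almost surely attained only once. Both norms equal $|a|$ on $C$, so $T+1000\nu\operatorname{grad}g$ satisfies (2).

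Let $a$ solve (1) for this operator; it exists by the theorem of [3]. Let $b\ge0$ have mass $1/2$ and be supported in $I_t$. Then $g(b)\le-1/4$, and

$$1000\nu\,(g(a)-g(b))\le\langle b-a,Ta\rangle\le\langle b-a,Tb\rangle\le\nu(1+|a|).$$

Also $g(a)\ge|a|^2-a(I_t)-t\gamma(1+|a|)$, and $t\gamma\le10^{-3}$. Hence

$$(|a|-\tfrac12)^2+a([N]\setminus I_t)\le(1+|a|)/500 .$$

It follows that $a\in K$, $a(I_t)>0.43$ and $a([N]\setminus I_t)<0.01$. Different choices of $I_t$ therefore give solutions more than $2/5$ apart.

When a method makes its $d$th query, at a point $x$, choose $I_d$ with $x(I_d)\le\gamma|x|$. At $x$, every later term in the maximum is smaller than the $d$th by at least $\gamma/2$. So the answer does not depend on $I_{d+1},\dots,I_t$. After $t-1$ queries $I_t$ is still free, and no output is within $1/5$ of all the possible solutions. ∎

PROOF OF THE THEOREM. For the upper bounds apply Lemma 1 with $\varepsilon=1/\kappa$. If $q=2$, Lemma 2 with $\eta=\kappa^{-3}$ gives $h+1\le2^{1+32\kappa^7}$. If $2<q<3$, Lemma 3 bounds $h$ independently of $B$ and $C$.

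For the lower bounds combine Lemmas 7 and 8. If $q=2$, take $t=\lceil\exp(\kappa^c)\rceil$. If $2<q<3$, take $t=\operatorname{tw}(k)$ with $k=\lfloor c\sqrt{\log\kappa}\rfloor$, so that $\log^*N\le k+2$. In both cases $4000\nu\le\kappa$ when $c$ is small and $\kappa$ is large. ∎

## 3. Remarks

REMARK 1. The use of trees and martingales to measure uniform convexity is due to James [7] and Pisier [15]. The method of Lemma 1 combines Littlestone's learning strategy [10] with the accuracy certificates of [12]. The Ramsey argument in Lemma 3 follows the pattern of Brunel and Sucheston [5], and its last step adapts Ball's resolvent smoothing of Markov chains [2]. A related qualitative result, that nontrivial Markov type forces superreflexivity, appears in [14].

The reduction from positions to depths in Lemma 4 is modeled on private algorithms for thresholds [4], [8], for which Ramsey's theorem likewise gives a $\log^*$ obstruction [1]. Lemma 8 is a resisting oracle in the sense of [13], smoothed locally in the spirit of [6]. The main new ingredients are the inequality in Lemma 2 and the operators of Lemmas 5–7.

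REMARK 2. The Theorem does not determine the exponent of $\kappa$ in (a) or the height of the tower in (b). Its upper bounds count evaluations only, and its lower bounds concern a class with no prescribed Lipschitz constant.

Finiteness fails at $q=3$. Let $(Ta)_j$ be the mean of $2s(|a|-s)$ over the $j$th leaf, viewed as a subinterval of $[0,|a|]$, and put $w=u([N])$. Integration by parts gives

$$\langle u,Ta\rangle=2\int_0^{|a|}(2s-|a|)\,U\,ds,\qquad Q_T=2\int_0^{|a|}(U-w/2)^2\,ds+\tfrac12|a|w^2\ge\int_0^{|a|}U^2\,ds .$$

Thus (8) and the first inequality in (7) hold with $\delta=\nu=1$ for every $N$. The last part of the proof of Lemma 7(b), followed by Lemma 8, shows that $\mathcal N_3(\kappa)=\infty$ for large $\kappa$.

REMARK 3. The case in which $T$ is the gradient of a convex functional is singled out in [3]. There the classical martingale argument applies.

PROPOSITION. *If a hemicontinuous gradient operator satisfies (2), then every $\eta$-tree in $K$ has depth at most $8q\kappa/\eta^q$. Consequently, for gradient operators, $1+8q\kappa^{1+q+q^2}$ evaluations suffice for accuracy $1/\kappa$.*

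PROOF. Let $T=\operatorname{grad}g$. If $x\pm y\in K$, then

$$g(x+y)+g(x-y)-2g(x)=\int_0^1\langle y,T(x+ty)-T(x-ty)\rangle\,dt\ge\frac{\|2y\|^q}{2q}.$$

So $\mathbb Eg(M_i)$ increases by at least $\eta^q/4q$ at each step, while $g$ varies by at most $2\kappa$ on $K$. Now apply Lemma 1. ∎

For $N=2^n$, the uniform distributions on the nodes form a $1$-tree of depth $n$ in either norm of Lemma 7. A gradient operator satisfying (2) on these cones therefore needs $\kappa\ge n/8q$. The operators of Lemma 7 need only a power of $\log n$ when $q=2$, and only $\exp O((\log^*n)^2)$ when $2<q<3$.
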